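\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{conjecture}{Conjecture}
\newtheorem{assumption}{Assumption}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\A}{\bs{A}}
\newcommand{\B}{\bs{B}}
\newcommand{\I}{\bs{I}}
\newcommand{\x}{\bs{x}}
\newcommand{\y}{\bs{y}}
\newcommand{\w}{\bs{w}}
\newcommand{\vv}{\bs{v}}
\newcommand{\rr}{\bs{r}}
\newcommand{\hh}{\bs{h}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Signal-Dependent Optimality of Orthogonal Matching Pursuit Among Polynomial-Time Algorithms for Sparse Recovery}
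\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the recovery of a $K$-sparse signal $\x\in\R^n$ from $m$ Gaussian measurements. Orthogonal matching pursuit (OMP) is known to need fewer measurements when the nonzero entries of $\x$ differ in size. This paper asks how many measurements \emph{any} polynomial-time algorithm needs for a given signal, and shows under standard hardness assumptions that OMP already attains this number, including its constant. Let $v_1\geq\dots\geq v_K$ be the nonzero magnitudes and let $M=\max_j\{j+2v_j^{-2}\sum_{i\geq j}v_i^2\ln n\}$. We take $(\ln n)^{\omega(1)}\leq K\leq n^{o(1)}$ and measurements of arbitrary polynomial precision. We first show that OMP finds the support from $(1+\epsilon)M$ measurements. We then prove by a reduction that an efficient algorithm which succeeds with $(1-\epsilon)M$ measurements in a small neighborhood of \emph{any} magnitude profile would break the conjectured $2K\ln n$ barrier for zero-one signals. Finally, for signals whose magnitudes decay smoothly over a wide range, we derive the same sharp converse from the learning with errors assumption, and hence from the worst-case hardness of lattice problems. Under this assumption, the exact computational threshold for $\alpha$-strongly-decaying signals with $K^{\omega(1)}\leq\alpha^K\leq n^{O(1)}$ is $K+\log_\alpha n$.
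\end{abstract}

\section{Introduction}

Compressed sensing and sparse activity detection both lead to the task of finding the support of a $K$-sparse vector $\x\in\R^n$ from
\begin{equation}\label{e:model}
\y=\A\x+\sigma\w,
\end{equation}
where $\A\in\R^{m\times n}$ and $\w\in\R^m$ have independent $\cN(0,1)$ entries. Here $\sigma$ is an inverse power of $n$ that models finite precision, so the measurements are noiseless for practical purposes.

Orthogonal matching pursuit (OMP) \cite{Pati} is among the simplest algorithms for this task. Starting from $\cS=\emptyset$, it computes the least-squares residual $\rr_\cS$ of $\y$ on the columns indexed by $\cS$, adds to $\cS$ an index that maximizes $|\langle\A_i,\rr_\cS\rangle|$, and repeats this $K$ times. Tropp and Gilbert \cite{TG} proved that $O(K\ln n)$ measurements suffice. Fletcher and Rangan \cite{FR} obtained the constant $2$, and asked for a bound that reflects the dynamic range of $\x$.

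Wen, Zhang and Yu \cite{WZY} gave such bounds in terms of the ratio of the $\ell_1$ and $\ell_2$ norms of the subvectors of $\x$. A signal is \emph{$\alpha$-strongly-decaying} \cite{DW} if each nonzero magnitude is at least $\alpha$ times the next. For these signals they showed that $(\sqrt K+4\sqrt{\frac{\alpha+1}{\alpha-1}\ln(n/\zeta)})^2$ measurements give success probability $1-\zeta$. For very sparse signals with Gaussian entries they obtained about $1.9K\ln n$, and expected the true constant to be smaller.

These results show that OMP benefits from disparity in the magnitudes. They leave open how large the benefit can be, and whether another algorithm could extract more of it. Information theory does not decide this, because exhaustive search needs only $3K$ precise measurements for any signal (see Remark~\ref{r:gap}). The question is computational: \emph{for a given signal, how many measurements does the best polynomial-time algorithm need?}

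To state the answer, call the sorted nonzero magnitudes $\vv=(v_1\geq\dots\geq v_K)$ the \emph{profile} of $\x$, and define
\begin{equation}\label{e:M}
\Phi_j=\frac{1}{v_j^2}\sum_{i=j}^Kv_i^2,\qquad M=M(\vv)=\max_{1\leq j\leq K}\{j+2\Phi_j\ln n\}.
\end{equation}
The term $j$ counts the measurements used up by the larger entries. The term $2\Phi_j\ln n$ counts those needed to detect the $j$-th entry against the smaller ones. The contributions of this paper are the following.
\begin{enumerate}
\item OMP, which knows nothing about the profile, finds the support from $(1+\epsilon)M$ measurements (see Theorem~\ref{t:omp}).
\item An efficient algorithm that succeeds with $(1-\epsilon)M$ measurements near any one profile can be converted into an efficient algorithm that recovers zero-one signals from $(2-\epsilon')K\ln n$ measurements (see Theorem~\ref{t:flat}). Thus, if OMP is optimal for flat signals, then it is optimal for all signals. For a Gaussian profile the threshold is about $0.428K\ln n$ (see Corollary~\ref{c:gauss}).
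\item For profiles that decay smoothly over a wide range, the sharp converse follows from the learning with errors (LWE) assumption (see Theorem~\ref{t:lwe} and Corollary~\ref{c:smooth}). For $\alpha$-strongly-decaying signals the threshold is $K+\log_\alpha n$ (see Corollary~\ref{c:alpha}).
\end{enumerate}

The two converses are the main results. The ratio $\Phi_j$ itself is familiar from successive interference cancellation, whose connection with greedy recovery is developed in \cite{JR,FRG,JB}. Earlier evidence for a computational barrier with independent Gaussian entries concerns flat signals and restricted classes of algorithms, namely local search \cite{GZ} and low-degree polynomials \cite{BEH}. Earlier reductions concern ill-conditioned or correlated matrices \cite{ZWJ,KKMR,BDT,GVV24}, or isotropic matrices in a regime where the signal is not identifiable \cite{GVV24}. None of these works gives a threshold as a function of the profile. We borrow several devices from that literature and credit them where they are used.

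Section~\ref{s:main} states the results, Section~\ref{s:proof} proves them, and Section~\ref{s:con} lists what remains open. The lemmas are proved in the appendices.

\emph{Notation}: We write $[K]=\{1,\dots,K\}$. The $i$-th column of $\A$ is $\A_i$, and $\A_\cS$, $\x_\cS$ are restrictions to an index set $\cS$, whose indicator vector is $\bs1_\cS$. The projection onto the orthogonal complement of the range of $\A_\cS$ is $\bs P_\cS^\perp$. An unmarked norm is Euclidean or spectral, and $\chi_d$ is the norm of a standard Gaussian vector in $\R^d$. Limits are taken along an arbitrary sequence of parameters with $n\to\infty$. We abbreviate ``with probability $1-o(1)$'' by w.h.p., and total variation by TV.

\section{Main Results}\label{s:main}

Except in Theorem~\ref{t:omp}, we assume that for an arbitrary constant $C\geq3$,
\begin{equation}\label{e:regime}
(\ln n)^{\omega(1)}\leq K\leq n^{o(1)},\qquad 1\leq v_K\leq v_1\leq n^C,\qquad n^{-C}\leq\sigma\leq n^{-1}.
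\end{equation}
Note that $K\leq M\leq K+2K\ln n$.

\subsection{Sufficient number of measurements for OMP}

\begin{theorem}\label{t:omp}
Fix $\epsilon>0$. Let $K\to\infty$ and $K\leq n^{o(1)}$, let $\x$ have profile $\vv$, and let $0\leq\sigma=o(v_K)$. If $m\geq(1+\epsilon)M(\vv)$, then w.h.p.\ OMP finds $\supp(\x)$ in $K$ iterations.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{ss:omp}.
\end{IEEEproof}

\subsection{Necessary number of measurements for every signal}

An \emph{efficient decoder} is a randomized Boolean circuit of size $n^{O(1)}$ that reads polynomially many bits of each entry of $(\A,\y)$. It may be designed with full knowledge of $\vv$ and $\sigma$. As is customary, we describe reductions over the reals. They use only sampling, linear algebra and comparisons, and carrying them out with polynomially many bits changes probabilities by $o(1)$.

\begin{definition}
The neighborhood $\cX_\eta(\vv)$ consists of the vectors whose nonzero entries can be matched one-to-one with the entries of $\vv$ so that the entry matched with $v_i$ has magnitude in $[e^{-\eta}v_i,e^\eta v_i]$. We say that $m$ measurements are \emph{insufficient} for a set $\cX$ if there is a random $\x\in\cX$, independent of $(\A,\w)$, for which every efficient decoder outputs $\supp(\x)$ with probability $o(1)$.
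\end{definition}

By Theorem~\ref{t:omp}, OMP succeeds on each member of $\cX_\eta(\vv)$ once $m\geq(1+\epsilon)e^{4\eta}M(\vv)$. For the converse we use the following well-known conjecture, which concerns the flat profile only.

\begin{conjecture}[Flat barrier]\label{cj:flat}
Fix $\epsilon>0$. Let $K$ satisfy \eqref{e:regime}, let $\sigma=1/n$, and let $\x$ be a uniformly random zero-one vector with $K$ ones. If $m\leq(2-\epsilon)K\ln n$, then every efficient decoder outputs $\supp(\x)$ with probability $o(1)$.
\end{conjecture}

The number $2K\ln n$ is also the threshold of the Lasso \cite{Wai}. Gamarnik and Zadik \cite{GZ} studied it as an algorithmic barrier, and \cite{BEH} proves a low-degree lower bound whose constant tends to $2$ as $\ln K/\ln n\to0$. Some noise is needed, since lattice reduction recovers discrete signals from a single measurement of exponential precision \cite{GKZ}.

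\begin{theorem}\label{t:flat}
Suppose that Conjecture~\ref{cj:flat} holds, and fix $\epsilon,\eta\in(0,1)$. Then for every profile $\vv$ satisfying \eqref{e:regime}, $m\leq(1-\epsilon)M(\vv)$ measurements are insufficient for $\cX_\eta(\vv)$.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{ss:flat}.
\end{IEEEproof}

\begin{remark}\label{r:gap}
Three comments explain what Theorem~\ref{t:flat} says.
\begin{enumerate}
\item It compares OMP with algorithms tailored to the signal. Knowing every magnitude to within one percent does not allow any efficient method, convex, Bayesian or otherwise, to go below $M$ by a constant factor.
\item The obstruction is computational. Let $m=3K$ and $\sigma\leq n^{-3}$. The distance from a column of $\A$ to the span of $2K-1$ others is distributed as $\chi_{K+1}$, so it is below $n^{-2}$ with probability at most $n^{-2K-2}$. There are at most $n^{2K}$ such choices. Hence w.h.p.\ every wrong set of $K$ columns leaves a residual of norm at least $n^{-2}-\sigma\|\w\|>\sigma\|\w\|$, and exhaustive search succeeds. In contrast, $M/K$ can be as large as $2\ln n$.
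\item It covers noiseless measurements stored with $O(\ln n)$ bits each. Indeed, for a large enough $C$, noise of level $n^{-C}$ w.h.p.\ leaves the rounded value of $\A\x$ unchanged.
\end{enumerate}
\end{remark}

\begin{corollary}\label{c:gauss}
Let $\vv$ be the profile of $K$ independent standard Gaussians, scaled so that $v_K=1$. With $Z\sim\cN(0,1)$, put
\[
c_0=2\max_{t>0}t^{-2}\,\E\big[Z^2\,1_{\{|Z|\leq t\}}\big]\approx0.428 .
\]
For fixed $\epsilon,\eta\in(0,1)$, w.h.p.\ over $\vv$, OMP succeeds with $(c_0+\epsilon)K\ln n$ measurements, and under Conjecture~\ref{cj:flat}, $(c_0-\epsilon)K\ln n$ measurements are insufficient for $\cX_\eta(\vv)$.
\end{corollary}
\begin{IEEEproof}
Let $Z_1,\dots,Z_K$ be the entries. W.h.p.\ $v_1\leq K^2$. If $t$ is the $j$-th largest $|Z_i|$, then $\Phi_j/K=(Kt^2)^{-1}\sum_iZ_i^21_{\{|Z_i|\leq t\}}$. This converges to its mean uniformly for $t$ bounded away from zero, and it never exceeds the fraction of entries with $|Z_i|\leq t$. Thus $M=(c_0+o(1))K\ln n$, and Theorems~\ref{t:omp} and~\ref{t:flat} apply.
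\end{IEEEproof}

\subsection{Necessary number of measurements under a lattice assumption}

For signals with a wide dynamic range, no conjecture about sparse recovery is needed.

\begin{assumption}[LWE]\label{a:lwe}
There is an integer-valued function $T=T(\ell)\leq2^\ell$ with $T(\lfloor\sqrt K\rfloor)\geq n^{\omega(1)}$ for which the following holds for all large $\ell$. Put $q=T^2$. Let $\B\in\Z_q^{T\times\ell}$, $\bs s\in\Z_q^\ell$ and $\bs u\in[0,1)^T$ be uniform, and let $\bs e\sim\cN(\bs0,T^{-2}\I)$. No circuit of size $T$ distinguishes $(\B,\ \B\bs s/q+\bs e\bmod1)$ from $(\B,\bs u)$ with advantage $1/T$.
\end{assumption}

This indistinguishability follows from the worst-case hardness, for quantum circuits of size $T^{O(1)}$, of approximating the shortest vector length in $\ell$-dimensional lattices within a factor $\tilde O(\ell T)$ \cite{Reg,PRS}. The usual subexponential LWE assumption provides $T=2^{\lceil\ell^\gamma\rceil}$ for some $\gamma>0$, which covers every $K$ in \eqref{e:regime}. The usual polynomial assumption provides $T=\ell^c$ for every integer $c\geq1$. Letting $c$ grow slowly, it covers all $K$ in \eqref{e:regime} above some function $n^{o(1)}$.

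\begin{theorem}\label{t:lwe}
Suppose that Assumption~\ref{a:lwe} holds, and fix $\epsilon\in(0,1)$. Let $1\leq j<j+s\leq K$ be such that $R=v_j/v_{j+s}\geq K^{\omega(1)}$. Then
\begin{equation}\label{e:lwe}
m\leq j+s\log_Rn-\epsilon M(\vv)
\end{equation}
measurements are insufficient for $\cX_{1/K}(\vv)$.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{ss:lwe}.
\end{IEEEproof}

The bound \eqref{e:lwe} meets Theorem~\ref{t:omp} when the rate of decay varies slowly along the profile.

\begin{corollary}\label{c:smooth}
Fix $\epsilon\in(0,1)$ and a continuously differentiable $g$ on $[0,1]$ with $g'<0$ and $g(1)=0$. Let $v_i=e^{\beta g(i/K)}$ satisfy \eqref{e:regime}, where $\beta/\ln K\to\infty$, and put
\[
M^*=K\max_{0\leq t\leq1}\Big\{t+\frac{\ln n}{\beta|g'(t)|}\Big\}.
\]
Then OMP succeeds w.h.p.\ on each member of $\cX_{1/K}(\vv)$ if $m\geq(1+\epsilon)M^*$. Under Assumption~\ref{a:lwe}, $m\leq(1-\epsilon)M^*$ measurements are insufficient for this set.
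\end{corollary}
\begin{IEEEproof}
By \eqref{e:regime}, $\beta=O(\ln n)=o(K)$. For $0\leq i\leq K/\sqrt\beta$ we have $v_{j+i}^2/v_j^2=\exp(-(2+o(1))i\beta|g'(j/K)|/K)$, uniformly in $j$. The remaining terms of $\Phi_j$ sum to $o(K/\beta)$. Hence $\Phi_j\leq(1+o(1))K/(2\beta|g'(j/K)|)$ and $M\leq(1+o(1))M^*$, so Theorem~\ref{t:omp} gives the first claim.

Let $t^*$ attain the maximum in $M^*$. Choose $s=o(K)$ with $s\beta/(K\ln K)\to\infty$, and $j\leq K-s$ with $j/K=t^*+o(1)$. Then $\ln R=(1+o(1))s\beta|g'(t^*)|/K$. Since $M^*\geq K$, we get $j+s\log_Rn=(1+o(1))M^*$, and Theorem~\ref{t:lwe} applies with $\epsilon/2$.
\end{IEEEproof}

\begin{corollary}\label{c:alpha}
Fix $\epsilon\in(0,1)$, let $K^{\omega(1)}\leq\alpha^K\leq n^{C-1}$, and consider the $\alpha$-strongly-decaying signals with $K$ nonzero magnitudes in $[1/2,n^C]$. OMP succeeds w.h.p.\ on each of them if $m\geq(1+\epsilon)(K+\log_\alpha n)$. Under Assumption~\ref{a:lwe}, $m\leq(1-\epsilon)(K+\log_\alpha n)$ measurements are insufficient for this class.
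\end{corollary}
\begin{IEEEproof}
Here $\alpha\to1$, so every signal in the class has $\Phi_j\leq(1-\alpha^{-2})^{-1}=(1+o(1))/(2\ln\alpha)$, and Theorem~\ref{t:omp} applies. For the converse, use Corollary~\ref{c:smooth} with $g(t)=1-t$ and $\beta=K\ln\alpha+2$. Then $v_i/v_{i+1}=\alpha e^{2/K}$, so $\cX_{1/K}(\vv)$ lies in the class, and $M^*=(1+o(1))(K+\log_\alpha n)$.
\end{IEEEproof}

In this regime the sufficient number in \cite{WZY} is asymptotic to $(\sqrt K+\sqrt{32\log_\alpha n})^2$. Corollary~\ref{c:alpha} replaces it by a value that no efficient algorithm can improve. When $\alpha^K=n^{o(1)}$, this value exceeds the $3K$ measurements of exhaustive search by an unbounded factor.

\section{Proofs}\label{s:proof}

\subsection{Useful lemmas}

We repeatedly use Gaussian conditioning in the following form. Given $\x$, put $\rho^2=\|\x\|^2+\sigma^2$. Then $\y\sim\cN(\bs0,\rho^2\I)$ and
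\begin{equation}\label{e:cond}
\A=\rho^{-2}\y\x^\top+\bs E,
\end{equation}
where $\bs E$ is independent of $\y$ and has independent $\cN(\bs0,\I-\rho^{-2}\x\x^\top)$ rows.

The first lemma says that $M$ controls how slowly a profile can decay.

\begin{lemma}\label{l:decay}
For $1\leq i\leq i+s\leq K$ we have $v_{i+s}^2\leq Kv_i^2\,n^{-2s/M}$.
\end{lemma}

The second lemma accounts for the term $j$ in \eqref{e:M}: a very large entry whose value is slightly uncertain cancels one measurement.

\begin{lemma}\label{l:mask}
Let $j\in[K]$, $m\leq n$ and $\eta\geq1/K$, and define
\[
J=|\{i:v_i\geq K^7v_j\}|,\qquad d=\max\{m-J,0\}.
\]
Then $J\geq j-o(M)$. Moreover, let $\emptyset\neq\cH\subseteq\{j,\dots,K\}$, and let $\bar\cX$ be the set of $\bar\x\in\R^{n-K}$ with $\bar\x\in\cX_\eta(\vv_\cH)$ and $\|\bar\x\|_\infty\leq v_j$. If $d$ measurements are insufficient for $\bar\cX$, then $m$ measurements are insufficient for $\cX_\eta(\vv)$. In particular, this conclusion holds if $d=0$.
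\end{lemma}

The third lemma turns a flat instance just below the barrier into a matrix in which $k$ hidden columns nearly sum to zero. The number of rows can be any constant multiple of $k\ln p$, where $p$ is the number of columns.

\begin{lemma}\label{l:screen}
Fix an integer $D\geq2$, and let $k\to\infty$ with $k\leq p^{o(1)}$. Consider the instance of Conjecture~\ref{cj:flat} with dimension $n'=p^D$, sparsity $k$, and $m'=\lfloor(2-1/D)k\ln n'\rfloor$ measurements. Let $d<m'$ and $0\leq\vartheta\leq1-p^{-2D}$. One can efficiently compute a list of $p$ indices and a matrix $\B\in\R^{d\times p}$ with the following properties, up to a TV error $o(1)$. The support occupies a uniformly random set $\cS\subseteq[p]$ of $k$ positions in the list. Given $\cS$, the rows of $\B$ are independent $\cN(\bs0,\I-\vartheta\bs1_\cS\bs1_\cS^\top/k)$ vectors.
\end{lemma}

The fourth lemma is a quantitative form of the undetectability of sparse Gaussian mixtures \cite{DJ}.

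\begin{lemma}\label{l:hide}
Let $0<\gamma<1$ and $\|\bs\mu\|^2\leq2(1-\gamma)\ln N$. Adding $\bs\mu$ to a uniformly chosen one of $N$ independent standard Gaussian vectors changes their joint law by at most $2N^{-\gamma^2/6}$ in TV.
\end{lemma}

The last lemma converts uniform residues into Gaussians, as in \cite{GVV22}.

\begin{lemma}\label{l:lift}
For $u\in[0,1)$, let the \emph{$\tau$-lift} of $u$ be a point $a\in\tau(u+\Z)$ drawn with probability proportional to $e^{-a^2/2}$. If $u$ is uniform and $0<\tau\leq1/\sqrt{\ln n}$, then the $\tau$-lift is within $n^{-3}$ of $\cN(0,1)$ in TV.
\end{lemma}

Lemmas~\ref{l:decay}--\ref{l:lift} are proved in Appendices~\ref{ap:decay}--\ref{ap:lift}.

\subsection{Proof of Theorem~\ref{t:omp}}\label{ss:omp}

\begin{IEEEproof}
By symmetry we may take $\x=(\vv,\bs0)$. For $\cS\subsetneq[K]$, write
\[
\cT=[K]\setminus\cS,\quad j(\cS)=\min\cT,\quad\rho_\cS^2=\|\vv_\cT\|^2+\sigma^2,\quad\rr_\cS=\bs P_\cS^\perp\y,\quad z_i(\cS)=\frac{\langle\A_i,\rr_\cS\rangle}{\|\rr_\cS\|}.
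\]
Put
\[
\lambda=\sqrt{(2+\epsilon)\ln n},\qquad W=\Big\lceil\frac{M\ln(9Km)}{2\ln n}\Big\rceil,\qquad L=\Big\lceil\frac{2K\ln K}{\ln n}\Big\rceil .
\]
Then $L=o(K)$. Also $W=o(m)$, because $t\mapsto\ln(9Kt)/t$ is decreasing and $\ln(9KM)=o(\ln n)$. Call $\cS$ \emph{regular} if at most $L$ of its elements exceed $j(\cS)+W$. There are at most $K2^W(eK/L)^L=e^{o(m)}$ regular sets.

\emph{Step 1: W.h.p., $\max_{i\in\cT}|z_i(\cS)|\geq\lambda$ for every regular $\cS$.}
Fix such a set, and let $j=j(\cS)$, $d=m-|\cS|$ and $F=(M-j)/(2\ln n)\geq1$. We have $d\geq m-K\geq\epsilon m/(1+\epsilon)$ and
\begin{equation}\label{e:dF}
d\geq m-j-W-L\geq(1+\epsilon-o(1))(M-j).
\end{equation}
Let $\kappa>0$ be a small constant, and let $\cU$ consist of the $u=\min\{\lceil\kappa F\rceil,|\cT|\}$ smallest indices in $\cT$. Since $\Phi_i\leq F$ for all $i\geq j$, the largest entry of any subvector of $\vv_\cT$ carries at least a fraction $1/F$ of its energy. Therefore
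\[
\frac{\|\vv_\cU\|^2}{\|\vv_\cT\|^2}\geq1-\Big(1-\frac1F\Big)^u\geq\frac uF\Big(1-\frac{u-1}{2F}\Big)\geq(1-\kappa)\frac uF .
\]
Thus $\varrho=\|\vv_\cU\|/\rho_\cS$ satisfies $\varrho^2\geq(1-\kappa-o(1))u/F$. It is also bounded away from zero, since either $u\geq\kappa F$ or $\cU=\cT$.

Given $\A_\cS$, the vectors $\bs P_\cS^\perp\A_\cU\vv_\cU/\|\vv_\cU\|$ and $\rr_\cS/\rho_\cS$ are standard Gaussian in a $d$-dimensional space, with correlation $\varrho$. Hence $\sum_{i\in\cU}v_iz_i(\cS)/\|\vv_\cU\|$ has the law of $\varrho\chi_d+\sqrt{1-\varrho^2}Z$ with $Z\sim\cN(0,1)$. It exceeds $(1-\kappa)\varrho\sqrt d$ with probability at least $1-e^{-cm}$, for some $c=c(\epsilon,\kappa)>0$. On this event, the Cauchy--Schwarz inequality and \eqref{e:dF} give
\[
\max_{i\in\cU}z_i(\cS)^2\geq(1-\kappa)^2\varrho^2d/u\geq2\big((1-\kappa)^3(1+\epsilon)-o(1)\big)\ln n\geq\lambda^2
\]
if $\kappa$ is small enough. A union bound over the regular sets completes Step~1.

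\emph{Step 2: Large correlations lead only to regular sets.}
Consider a sequence $i_1,\dots,i_k$ of distinct elements of $[K]$, and let $\cS_t=\{i_1,\dots,i_t\}$. Call the sequence \emph{strong} if $|z_{i_t}(\cS_{t-1})|\geq\lambda$ for all $t$, and call step $t$ \emph{early} if $i_t>j(\cS_{t-1})+W$. W.h.p.\ $\|[\A_{[K]}\ \w]\|\leq3\sqrt m$ \cite{DS}, and then
\begin{equation}\label{e:rnorm}
\|\rr_\cS\|\leq3\sqrt m\,\rho_\cS
\end{equation}
for every $\cS$.

Fix the sequence and an early step $t$, and put $\cS=\cS_{t-1}$ and $i=i_t$. Apply \eqref{e:cond} to $\y-\A_\cS\vv_\cS=\A_\cT\vv_\cT+\sigma\w$. Given $(\y,\A_\cS)$, the variable $z_i(\cS)$ is Gaussian with mean $v_i\|\rr_\cS\|/\rho_\cS^2$ and variance at most $1$. By Lemma~\ref{l:decay}, $v_i^2\leq v_{j(\cS)}^2/(9m)\leq\rho_\cS^2/(9m)$. So if \eqref{e:rnorm} holds for this $\cS$, which is an event determined by $(\y,\A_\cS)$, the mean is at most $1$. The conditional probability that $|z_i(\cS)|\geq\lambda$ is then at most $2e^{-(\lambda-1)^2/2}\leq1/n$.

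By successive conditioning, a fixed sequence with at least $L$ early steps is strong, with \eqref{e:rnorm} holding along it, with probability at most $n^{-L}\leq K^{-2K}$. There are at most $K^{K+1}$ sequences, so w.h.p.\ every strong sequence has fewer than $L$ early steps. Since $j(\cS_t)$ is nondecreasing in $t$, each element of $\cS_k$ above $j(\cS_k)+W$ was added at an early step. Hence every strong sequence of length $k<K$ ends in a regular set.

\emph{Step 3: The remaining columns.}
As in \cite{TG}, run OMP on the first $K$ columns only. The empty set is regular, so by Steps~1 and~2 and induction, w.h.p.\ the whole run is a strong sequence. Its $K$ residuals are independent of the other columns. The probability that $|z_i|\geq\lambda$ for some $i>K$ at some iteration is therefore at most $2nKe^{-\lambda^2/2}=2Kn^{-\epsilon/2}\to0$. Outside these events OMP makes the same choices as the restricted run.
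\end{IEEEproof}

\subsection{Proof of Theorem~\ref{t:flat}}\label{ss:flat}

We cut the critical tail of the profile into $k$ identical groups, and let each nonzero entry of a flat signal stand for one group.

\begin{IEEEproof}
Let $j$ attain the maximum in \eqref{e:M}, write $\Phi=\Phi_j$, and take $J$ and $d$ from Lemma~\ref{l:mask}. By that lemma we may assume $d\geq1$. Then $d=m-J\leq2\Phi\ln n-(\epsilon-o(1))M$. Since $M\geq\max\{2\Phi\ln n,K\}$, this gives
\begin{equation}\label{e:dPhi}
d\leq2(1-3\epsilon/4)\Phi\ln n,\qquad\Phi\geq\frac{\epsilon K}{4\ln n}.
\end{equation}

\emph{Step 1: The hard signal.}
Put $k=\lfloor\epsilon\eta\Phi/8\rfloor$. By \eqref{e:regime} and \eqref{e:dPhi}, $(\ln n)^{\omega(1)}\leq k\leq n^{o(1)}$. Round each of $v_j,\dots,v_K$ up to the nearest level $v_je^{-c\eta}$, $c=0,1,2,\dots$. At each level, discard fewer than $k$ indices so that the number left is a multiple of $k$. Let $\cH$ be the set of remaining indices. The discarded energy is at most
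\[
kv_j^2\sum_{c\geq0}e^{-2c\eta}\leq2kv_j^2/\eta\leq\epsilon\Phi v_j^2/4 .
\]
The rounded values on $\cH$ form $k$ copies of a positive vector $\hh\in\R^r$, where $r\leq K$, $\|\hh\|_\infty\leq v_j$, and
\begin{equation}\label{e:rho}
\rho^2:=k\|\hh\|^2+\sigma^2\geq(1-\epsilon/4)\Phi v_j^2 .
\end{equation}

Let $\delta=\epsilon^2/200$, $p=\lfloor n^\delta\rfloor$ and $N=\lfloor(n-K)/(pr)\rfloor=n^{1-\delta-o(1)}$. Inside $[n-K]$, fix disjoint blocks of size $N$ indexed by $(a,t)\in[p]\times[r]$. Mark one uniformly random coordinate in each block, and let $\cS$ be a uniformly random $k$-subset of $[p]$. Define $\bar\x$ to equal $h_t$ at the marked coordinate of block $(a,t)$ whenever $a\in\cS$, and to vanish elsewhere.

Then $\bar\x\in\bar\cX$. By Lemma~\ref{l:mask}, it suffices to show that an efficient decoder finds $\supp(\bar\x)$ from $d$ measurements with probability $o(1)$. We do so by building such measurements from a flat instance.

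\emph{Step 2: Changing the profile.}
Put $\vartheta=1-\sigma^2/\rho^2$. We have $d=O(k\ln p)$ by \eqref{e:dPhi}, and $1-\vartheta\geq p^{-O(1)}$ by \eqref{e:regime}. So Lemma~\ref{l:screen} applies with a large enough constant $D$. From the flat instance it produces $\B\in\R^{d\times p}$ with a hidden set $\cS$.

Let $\hat\hh=\hh/\|\hh\|$. Using fresh standard Gaussian matrices $\bs G_a\in\R^{d\times r}$, expand each column of $\B$ into $r$ columns:
\[
\bs E^{(a)}=\B_a\hat\hh^\top+\bs G_a(\I-\hat\hh\hat\hh^\top),\qquad a\in[p].
\]
Given $\cS$, the rows of $[\bs E^{(1)}\cdots\bs E^{(p)}]$ are independent centered Gaussian vectors with covariance
\begin{equation}\label{e:cov}
\Big(\I-\frac\vartheta k\bs1_\cS\bs1_\cS^\top\Big)\otimes\hat\hh\hat\hh^\top+\I\otimes(\I-\hat\hh\hat\hh^\top)=\I-\rho^{-2}(\bs1_\cS\otimes\hh)(\bs1_\cS\otimes\hh)^\top,
\end{equation}
where we used $\vartheta=k\|\hh\|^2/\rho^2$.

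Independently draw the marks and $\bar\y\sim\cN(\bs0,\rho^2\I_d)$, and put $\bs\mu_t=h_t\bar\y/\rho^2$. Form $\bar\A\in\R^{d\times(n-K)}$ by placing the column $\bs E^{(a)}_t+\bs\mu_t$ at the marked coordinate of block $(a,t)$, for every $a\in[p]$ and $t\in[r]$. Fill all other columns with fresh standard Gaussians. This construction is efficient and does not use knowledge of $\cS$.

\emph{Step 3: The law of the constructed instance.}
The pair $(\bar\x,\bar\y)$ has the same law as in the model \eqref{e:model}. Condition on it, and compare \eqref{e:cov} with \eqref{e:cond}. The matrix $\bar\A$ has exactly the conditional law required by the model, except on the blocks $(a,t)$ with $a\notin\cS$. These blocks are independent of one another and of the rest. Each consists of $N$ standard Gaussian columns, with $\bs\mu_t$ added to a uniformly chosen one.

Since $\|\bar\y\|^2/\rho^2$ has the law of $\chi_d^2$, \eqref{e:dPhi} and \eqref{e:rho} show that w.h.p., for all $t$,
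\[
\|\bs\mu_t\|^2\leq\frac{v_j^2}{\rho^2}\cdot\frac{\|\bar\y\|^2}{\rho^2}\leq(2+o(1))\frac{1-3\epsilon/4}{1-\epsilon/4}\ln n\leq2(1-\epsilon/4)\ln N .
\]
By Lemma~\ref{l:hide} with $\gamma=\epsilon/4$, removing all the unwanted shifts changes the law by at most $2prN^{-\epsilon^2/96}=o(1)$. Thus $(\bar\x,\bar\A,\bar\y)$ is within TV distance $o(1)$ of a true instance.

The support of $\bar\x$ reveals $\cS$, which reveals the support of the flat signal. So a decoder for $\bar\x$ with success probability $P$ yields an efficient decoder for the flat instance with success probability at least $P-o(1)$. That instance has dimension $n'=p^D=n^{\Theta(1)}$, sparsity $k$ in the range \eqref{e:regime} for $n'$, and at most $(2-1/D)k\ln n'$ measurements. Conjecture~\ref{cj:flat} gives $P=o(1)$.
\end{IEEEproof}

The matrix $\B$ is an instance of negative-spike sparse principal component analysis. That problem was introduced into the theory of reductions in \cite{BB20}, and was used for regression with correlated columns in \cite{KKMR,BDT}. The expansion of columns in Step~2 is a weighted form of the sparsity cloning of \cite{BB19}. The freedom to choose $D$ in Lemma~\ref{l:screen} is what allows $k$ to be a small fraction of $\Phi$, and so allows one flat problem to simulate every profile with no loss in the constant.

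\subsection{Proof of Theorem~\ref{t:lwe}}\label{ss:lwe}

We replace the sensing matrix by an indistinguishable one under which the measurements take too few values to determine the support.

\begin{IEEEproof}
Take $J$ and $d$ from Lemma~\ref{l:mask}, and assume again that $d\geq1$. By \eqref{e:lwe}, $d\leq s\log_Rn-(\epsilon-o(1))M$. Lemma~\ref{l:decay} gives $s\ln n\leq M(\ln R+\frac12\ln K)$, that is, $s\log_Rn\leq(1+o(1))M$. Using also $M\geq K$, we obtain
\begin{equation}\label{e:dR}
d\ln R\leq(1-\epsilon/2)s\ln n,\qquad s\ln n\geq\tfrac\epsilon2K\ln R .
\end{equation}

Let $\cH=\{j+1,\dots,j+s\}$. Inside $[n-K]$, fix disjoint blocks of size $N=\lfloor(n-K)/s\rfloor=n^{1-o(1)}$, one for each $i\in\cH$. Let $\bar\x$ equal $v_i$ at a uniformly random coordinate $\pi_i$ of block $i$, and vanish elsewhere. By Lemma~\ref{l:mask}, it suffices to rule out an efficient decoder that finds $\supp(\bar\x)$ from $d$ measurements with probability at least a constant $P>0$ along a subsequence. Suppose that there is one.

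\emph{Step 1: A test.}
Put $\ell=\lfloor\sqrt K\rfloor$ and $\Delta=v_{j+s}/\sqrt{\ln n}$. The test receives $\B\in\Z_q^{d\times\ell}$ and a vector $\bs u_c\in[0,1)^d$ for every coordinate $c$ in the blocks. If $c$ lies in block $i$, the test lets $\bar\A_c$ be the entrywise $(\Delta/v_i)$-lift of $\bs u_c$. This is efficient because $v_i/\Delta\leq n^{O(1)}$. Columns outside the blocks are fresh Gaussians. The test then draws $\bar\x$ and $\bar\w$, and runs the decoder on $(\bar\A,\bar\A\bar\x+\sigma\bar\w)$. It accepts if the output is $\supp(\bar\x)$ and $\|\bar\A\bar\x\|_\infty\leq Kv_j$.

\emph{Step 2: Uniform inputs.}
Suppose that the $\bs u_c$ are independent and uniform. Since $\Delta/v_i\leq1/\sqrt{\ln n}$, Lemma~\ref{l:lift} puts $\bar\A$ within $1/n$ of a standard Gaussian matrix in TV. For a Gaussian matrix, the norm condition fails with probability at most $2de^{-K/2}=o(1)$. So the test accepts with probability at least $P-o(1)$.

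\emph{Step 3: LWE inputs.}
Suppose that $\bs u_c=\B\bs s_c/q+\bs e_c\bmod1$, with independent secrets and errors as in Assumption~\ref{a:lwe}. The lattice $\Lambda=\Z^d+q^{-1}\B\Z^\ell$ is a union of at most $q^\ell$ translates of $\Z^d$. For $c$ in block $i$ we have $v_i\bar\A_c=\Delta(\bs\zeta_c+\bs e_c)$ with $\bs\zeta_c\in\Lambda$. Hence
\[
\bar\A\bar\x=\Delta(\bs\zeta+\bs e),\qquad\bs\zeta=\sum_{i\in\cH}\bs\zeta_{\pi_i}\in\Lambda,\qquad\bs e=\sum_{i\in\cH}\bs e_{\pi_i}.
\]
W.h.p.\ all entries of all $\bs e_c$ have magnitude at most $n/T$. Then $\|\bs e\|\leq n^3/T$ for every $\pi$, and $\Delta\|\bs e\|/\sigma\leq n^{2C+3}/T=o(1)$. At a TV cost $o(1)$, we may therefore give the decoder $\Delta\bs\zeta+\sigma\bar\w$ in place of the true measurements.

Now condition on everything except $\pi$, which remains uniform over $N^s$ values. The output of the decoder is a function of $\bs\zeta$, so it is correct for at most one $\pi$ per value of $\bs\zeta$. Acceptance also forces $\|\bs\zeta\|_\infty\leq KR\sqrt{\ln n}+1$, which leaves at most $q^\ell(K^2R)^d$ values. The test thus accepts with probability at most $q^\ell(K^2R)^dN^{-s}+o(1)$. Since $\ln q^\ell\leq2\ell^2\leq2K$ and $\ln K=o(\ln R)$, \eqref{e:dR} gives
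\[
\ln\big(q^\ell(K^2R)^dN^{-s}\big)\leq2K+(1+o(1))d\ln R-(1-o(1))s\ln n\leq-\big(\tfrac\epsilon2-o(1)\big)s\ln n .
\]
So the test accepts with probability $o(1)$.

Finally, pass from Step~2 to Step~3 by changing one $\bs u_c$ at a time. All the other vectors can be sampled from $\B$. This yields a circuit of size $n^{O(1)}$ that distinguishes a single LWE vector from a uniform one with advantage at least $P/(2n)$. Since $T\geq n^{\omega(1)}$, this contradicts Assumption~\ref{a:lwe}.
\end{IEEEproof}

Switching to an indistinguishable matrix that loses information is a standard method in lattice cryptography \cite{GKPV,MP}, and Gaussian matrices are obtained from LWE in \cite{GVV22,GVV24}. Two points are specific to the present argument. Each block uses its own multiple of $\Lambda$, so arbitrary real magnitudes are allowed. Also, each measurement retains only $(1+o(1))\ln R$ nats about the support, and this is exactly the amount that OMP extracts from it while descending through a range $R$ of steadily decaying magnitudes.

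\section{Conclusion and Future Work}\label{s:con}

We identified $M(\vv)=\max_j\{j+2\Phi_j\ln n\}$ as the signal-dependent number of Gaussian measurements needed for efficient sparse recovery, and showed that OMP attains it. The converse holds near every profile if it holds for flat signals. For profiles that decay smoothly over a wide range, it holds under the LWE assumption.

Both converses are conditional, and three further limitations remain. First, Theorem~\ref{t:lwe} needs a dynamic range $K^{\omega(1)}$, so it does not prove Conjecture~\ref{cj:flat}. By Theorem~\ref{t:flat}, deriving that one conjecture from LWE would settle every profile. Second, we assumed $K\leq n^{o(1)}$. For polynomial sparsity we expect $\ln n$ in \eqref{e:M} to be replaced by a smaller logarithm, and more than $K$ iterations to be needed. Third, our converses concern polynomial precision. For signals with continuously distributed entries, we do not know whether exponential precision can lower the threshold.

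\appendices

\section{Proof of Lemma~\ref{l:decay}}\label{ap:decay}
\begin{IEEEproof}
Let $E_i=\sum_{l\geq i}v_l^2$. By \eqref{e:M}, $\Phi_i\leq M/(2\ln n)$, so $E_{i+1}=(1-1/\Phi_i)E_i\leq n^{-2/M}E_i$. Therefore $v_{i+s}^2\leq E_{i+s}\leq n^{-2s/M}E_i\leq Kv_i^2n^{-2s/M}$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{l:mask}}\label{ap:mask}
\begin{IEEEproof}
We have $J<j$ and $v_{J+1}<K^7v_j$. Lemma~\ref{l:decay} then gives $2(j-J-1)\ln n\leq15M\ln K$, so $J\geq j-o(M)$.

Let $\bar\x\in\bar\cX$ be a random signal showing that $d$ measurements are insufficient. Put $J'=\min\{J,m\}=m-d$ and let $\bs\xi\sim\cN(\bs0,\I_{J'})$. Define $\x=(\x^0,\bar\x)$, where $\x^0\in\R^K$ is given by
\[
x_i^0=v_i+K^4v_j\xi_i\ \ (i\leq J'),\qquad x_i^0=0\ \ (i\in\cH),\qquad x_i^0=v_i\ \ \text{otherwise}.
\]
If $\|\bs\xi\|_\infty\leq K$, then each perturbation is at most $v_i/K^2$, so $\x\in\cX_\eta(\vv)$. Conditioning on this event changes probabilities by $o(1)$. It is therefore enough to show that efficient decoders fail on the unconditioned $\x$.

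Suppose we are given $d$ measurements $\bar\y=\bar\A\bar\x+\sigma\bar\w$. Draw $\bs\xi$ and standard Gaussian arrays $\A^0\in\R^{m\times K}$, $\bs G\in\R^{J'\times(n-K)}$ and $\w'\in\R^{J'}$. Let $\bs F$ consist of the first $J'$ columns of $\A^0$. Choose an orthogonal matrix $[\bs Q_1\ \bs Q_2]$, depending only on $\bs F$, such that $\bs Q_1$ has the same range as $\bs F$. Set
\[
\A=[\A^0\ \ \bs Q_1\bs G+\bs Q_2\bar\A],\qquad\w=\bs Q_1\w'+\bs Q_2\bar\w,\qquad\y'=\A^0\x^0+\bs Q_2\bar\y .
\]
Then $(\A,\w)$ is standard Gaussian and independent of $\x$, and we can compute $(\A,\y')$. The true measurements are
\[
\y=\A\x+\sigma\w=\y'+\bs Q_1(\bs G\bar\x+\sigma\w')=\y'+\bs F\bs f .
\]
Given $(\bs F,\bar\x)$, we have $\bs f\sim\cN(\bs0,\rho^2(\bs F^\top\bs F)^{-1})$ with $\rho^2=\|\bar\x\|^2+\sigma^2\leq4Kv_j^2$.

Each diagonal entry of $(\bs F^\top\bs F)^{-1}$ has the law of $1/\chi_{d+1}^2$. So $|f_i|/\rho$ is stochastically dominated by the magnitude of a standard Cauchy variable, and exceeds $K^2$ with probability at most $K^{-2}$. Thus $\|\bs f\|\leq2K^3v_j$ with probability at least $1-1/K$.

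Condition on everything except $\bs\xi$. Passing from $\y'$ to $\y$ amounts to shifting $\bs\xi$ by $\bs f/(K^4v_j)$, which changes its law by at most $2/K$ in TV. Hence $(\A,\y',\bar\x)$ and $(\A,\y,\bar\x)$ are within TV distance $3/K$. Running a decoder for $\x$ on $(\A,\y')$ therefore gives a decoder for $\bar\x$, with a loss of at most $o(1)$ in success probability. This proves the second claim.

If $d=0$, take $\cH=\{j\}$ and place $v_j$ at a uniformly random coordinate. With no measurements, any decoder finds it with probability at most $1/(n-K)$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{l:screen}}\label{ap:screen}
\begin{IEEEproof}
Let $(\A,\y)$ be the flat instance with signal $\x$, and put $\rho^2=k+p^{-2D}$. Rotate $\R^{m'}$ so that $\y$ points along the first axis. By \eqref{e:cond}, given $(\x,\y)$, the rows of the rotated matrix are independent Gaussian vectors with covariance $\I-\rho^{-2}\x\x^\top$. The first row $\bs g$ has mean $\|\y\|\x/\rho^2$, and the others are centered.

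W.h.p.\ $\|\y\|/\rho^2=(1+o(1))\sqrt{m'/k}=\sqrt{(2D-1+o(1))\ln p}$. On the support, the entries of $\bs g$ deviate from this value by $O(\sqrt{\ln k})=o(\sqrt{\ln p})$, so w.h.p.\ they all exceed $\sqrt{(2D-3/2)\ln p}$. The expected number of other entries above this level is at most $p^D\cdot p^{-(D-3/4)}=p^{3/4}$. Hence w.h.p.\ the $p$ largest entries of $\bs g$ include the support.

List these $p$ indices in uniformly random order, and let $\B'$ consist of rows $2,\dots,d+1$ restricted to the list. Given $\x$, these rows of the rotated matrix are independent of $\bs g$. So on the above event, $\cS$ is uniform and the rows of $\B'$ are independent $\cN(\bs0,\I-\vartheta'\bs1_\cS\bs1_\cS^\top/k)$ vectors, where $\vartheta'=k/\rho^2\geq1-p^{-2D}\geq\vartheta$. Output $\B=\sqrt{\vartheta/\vartheta'}\,\B'+\sqrt{1-\vartheta/\vartheta'}\,\bs G$ with a fresh standard Gaussian matrix $\bs G$.
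\end{IEEEproof}

\section{Proof of Lemma~\ref{l:hide}}\label{ap:hide}
\begin{IEEEproof}
Let $\bs g_1,\dots,\bs g_N$ be the unshifted vectors. The likelihood ratio is $N^{-1}\sum_iY_i$, where $Y_i=\exp(\langle\bs\mu,\bs g_i\rangle-\|\bs\mu\|^2/2)$. Put $a=1+\gamma/2$. Since $a(1-\gamma)\leq1-\gamma/2$,
\[
\E|Y_i-1|^a\leq2\E Y_i^a=2e^{a(a-1)\|\bs\mu\|^2/2}\leq2N^{(a-1)(1-\gamma/2)}.
\]
The von Bahr--Esseen inequality \cite{vBE} states that $\E|\sum_iX_i|^a\leq2\sum_i\E|X_i|^a$ for independent centered $X_i$ and $1\leq a\leq2$. It gives $\E|N^{-1}\sum_iY_i-1|^a\leq4N^{-\gamma^2/4}$. As $a\leq3/2$, the TV distance is at most $\frac12(4N^{-\gamma^2/4})^{1/a}\leq2N^{-\gamma^2/6}$.
\end{IEEEproof}

\section{Proof of Lemma~\ref{l:lift}}\label{ap:lift}
\begin{IEEEproof}
Let $Z\sim\cN(0,1)$. The $\tau$-lift of $u$ has the conditional law of $Z$ given that $Z/\tau\bmod1=u$. So it suffices to compare $Z/\tau\bmod1$ with the uniform law. By Poisson summation, its density is $1+2\sum_{t\geq1}e^{-2\pi^2t^2/\tau^2}\cos(2\pi tu)$. This differs from $1$ by at most $2\sum_{t\geq1}n^{-2\pi^2t^2}\leq n^{-3}$.
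\end{IEEEproof}

\end{document}
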